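# Cross-Modal Fine-Tuning from Finite Data: The Minimax Interaction Between Alignment, Distortion and Target Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran et al. (2026a) bound the target error of cross-modal fine-tuning by the sum of source error, feature alignment, feature-label distortion and target fitting. The last term is at least the excess error of the fitted predictor, so the bound does not say what can be learned from $n$ examples. We first strengthen it to an inequality for the whole tail of the target loss. We then use this inequality to bound the cost of fitting a gated label transport in terms of the same four quantities, with target fitting evaluated at the best transport instead of the learned one. The bound needs no distributional assumption. It is minimax optimal up to a universal constant, for all label-set sizes and all values of the four quantities. For polynomially large label sets we also find the exact limit of the minimax error and attain it with a one-pass algorithm.

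## 1 Introduction

Cross-modal fine-tuning reuses a pre-trained model on inputs and labels of a kind it has never seen. A typical method embeds the target inputs in the source representation space and then fits a prediction head on a small target sample (Shen et al., 2023). Tran et al. (2026a, Theorem 7) analyze this procedure through the bound

$$\mathrm{err}_\tau\le \mathrm{err}_s+\mathbf{FA}+\mathbb E\big[\mathbf{FLD}+\mathbf{TF}\big].\tag{1}$$

Its terms are the source error, feature alignment, feature-label distortion and target fitting. They argue informally that large distortion leads to overfitting when data are scarce. Eq. (1) cannot express this effect. It contains no sample size, and $\mathbf{TF}$ is at least the excess error that one would like to control. This leaves a basic question:

**Given the source error, the alignment and the distortion, what target error can be guaranteed from $n$ target examples?**

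Later finite-sample analyses of cross-modal distillation (Tran et al., 2026b) and model reprogramming (Ye et al., 2026) bound the estimation error by the capacity of the model class. Such terms do not shrink when the distortion does. We answer the question through the following contributions.

**Theoretical Analysis.** We prove a family of tail inequalities whose endpoint implies Eq. (1). We then derive a finite-sample bound in which alignment and distortion control the estimation error (Section 2).

**Algorithm Design.** We give a learner that attains this bound without knowing any of its terms, and a one-pass learner with the optimal asymptotic constant (Section 3).

**Optimality.** We prove matching lower bounds for all learners (Section 4).

## 2 Theoretical Analysis

We first fix the setting and then state the upper bounds.

### 2.1 Problem Setting and Notations

The source and target label sets are $[K]$ and $[M]$, with $K,M\ge2$. Feature maps $\theta$ and $\phi$ send source and target inputs to a common space, where their laws are $D_s^\theta$ and $D_\tau^\phi$. At a feature $u$, the source and target label conditionals are $P_u$ and $Q_u$, and the pre-trained head is $p_s(\cdot\mid u)$. As in Eq. (1), $P_u$ is specified at every $u$. We write $(U,Y)$ for a target feature and its label. Logarithms are natural, $\log_+=\max(\log,0)$, and $c/0=\infty$ for $c>0$.

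**Definition 1 (Generalized Error).** Let $\ell_s(u)=-\sum_zP_u(z)\log p_s(z\mid u)$. The source error and the error of a target head $p$ are

$$\mathrm{err}_s=\mathbb E_{D_s^\theta}[\ell_s],\qquad \mathrm{err}_\tau(p)=\mathbb E[-\log p(Y\mid U)].$$

**Definition 2 (Alignment, Distortion and Fitting; Tran et al., 2026a).**

- $\mathbf{FA}$ is the infimum of $\tau_\delta W_\delta(D_\tau^\phi,D_s^\theta)$ over metrics $\delta$ for which $\ell_s$ is $\tau_\delta$-Lipschitz. Here $W_\delta$ is the Wasserstein-1 distance.
- $\mathbf{FLD}(u)$ is the minimum of $H(Y\mid Z)$ over couplings of $Z\sim P_u$ and $Y\sim Q_u$. Let $\Lambda_u^+(y\mid z)$ attain it.
- $\mathbf{TF}(u)$ is the minimum of $\mathbb E_{z\sim P_u}\mathrm{KL}(\Lambda_u^+(\cdot\mid z)\,\|\,\Lambda_u(\cdot\mid z))$ over stochastic kernels $\Lambda_u$ that carry $P_u$ to $p(\cdot\mid u)$.

Tran et al. build the target head by applying a learnable, feature-dependent transport to $p_s$. The following parameterization gives that transport a size.

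**Definition 3 (Gated Transport).** A gate assigns a probability vector $(g_1(u),\dots,g_R(u))$ to each feature. Let $J=RK$, and for $j=(r,z)$ let $w_j(u)=g_r(u)p_s(z\mid u)$. A nonnegative $J\times M$ matrix $\Lambda$ defines

$$p_\Lambda(y\mid u)=\sum_jw_j(u)\Lambda_{jy}.$$

We call $\Lambda$ a transport if its rows sum to one.

The case $R=1$ is the shared label map of Nguyen et al. (2020). Larger $R$ allows arbitrary hard or soft partitions of the feature space. The learner receives $n\ge2J$ i.i.d. target examples, and we set

$$m=\frac{n}{2J}\ge1.$$

We do not assume that $Q_u$ has the form $p_\Lambda$.

### 2.2 Main Result

Our bounds involve the following quantities.

**Overhead and Alignment.** $A=\mathrm{err}_s+\mathbf{FA}$.

**Distortion.** $F=\mathbb E[\mathbf{FLD}(U)]$.

**Fitting.** $T(p)=\mathbb E\,\mathrm{KL}(Q_U\|p(\cdot\mid U))$, so that $\mathrm{err}_\tau(p)=H(Y\mid U)+T(p)$.

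Data processing gives $T(p)\le\mathbb E[\mathbf{TF}(U)]$, so all our upper bounds also hold with $\mathbf{TF}$. Appendix B of Tran et al. (2026a) equates the two, but they can differ. For $P_u=Q_u=(\frac12,\frac12)$ and $p=(\frac12+\epsilon,\frac12-\epsilon)$, one has $\mathbf{TF}=-\frac12\log(1-2\epsilon)$ and $T=-\frac12\log(1-4\epsilon^2)$.

**Theorem 4 (Informal Statement).** *Let $K=m^\alpha$ and $M=m^\beta$ with $0<\alpha<1<\beta$. Let $D>0$ be the distortion plus the fitting term of the best transport. As $m\to\infty$, the smallest target error that can be guaranteed tends to*

$$\min\Big\{\beta\,(A+D),\ \ A+\frac{\beta-\alpha}{1-\alpha}\,D\Big\}.$$

Eq. (1) gives $A+D$ for the best transport. The difference is the exact price of having to learn it. The analysis begins with a stronger form of Eq. (1), valid for every head.

**Theorem 5 (Tail Bound).** *For all feature maps, every head $p$ and every $\lambda\in(0,1]$,*

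$$\mathbb E\Big[\log_+\frac{\lambda}{p(Y\mid U)}\Big]\le\min\{A,(K-1)\lambda\}+F+T(p).\tag{2}$$

The proof is in Appendix A. At $\lambda=1$ the left side is $\mathrm{err}_\tau(p)$, so Eq. (2) implies Eq. (1). It also dispenses with the identification of $p_s(\cdot\mid u)$ with $P_u$ made in the original proof. For small $\lambda$ the term $A$ disappears: source error and misalignment cannot account for target labels much rarer than $1/K$. Rare labels are what make fitting hard, which leads to the next definition.

**Definition 6 (Fitting Cost).** For $A,D\ge0$, let $s_*$ be the largest $s\in[1,\min(M,m)]$ such that

$$s\log s\le m(A+D)\qquad\text{and}\qquad s\log(s/K)\le mD.\tag{3}$$

The fitting cost is

$$\Psi(A,D)=\frac{s_*}{m}\Big(11+\log\frac M{s_*}\Big).$$

It is nondecreasing in $A$ and $D$. One can read $s_*$ as the number of entries per row that may have to be learned.

**Theorem 7 (Formal Statement).** *There is a learner, using only the sample, $\phi$, $g$ and $p_s$, whose output $\hat p$ has the following property. For all source and target distributions and every transport $\Lambda$, with $D=F+T(p_\Lambda)$,*

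$$\mathbb E\,\mathrm{err}_\tau(\hat p)\ \le\ \mathrm{err}_\tau(p_\Lambda)+\Psi(A,D)\ \le\ A+D+\Psi(A,D).\tag{4}$$

*More generally, fix countably many pairs $(\phi_h,g_h)$, each with $n\ge 2J_h$, and weights $\omega_h>0$ summing to one. A single learner then satisfies Eq. (4) for every $h$, with $\frac2n\log\frac1{\omega_h}$ added to both upper bounds.*

The proof is in Appendix B. The second statement lets the feature map and the gate be learned too, for example over all networks with finite-precision weights.

We always have $\Psi\le22JM/n$, the rate obtained by counting parameters. The gain over that rate can be exponential in its dependence on $M$. For instance, if $D=0$ then $s_*\le K$, so $\Psi=O(JK\log M/n)$ however large $A$ is.

## 3 Algorithm Design

We describe two learners. Neither computes a minimum-entropy coupling or a Wasserstein distance.

### 3.1 Learning at the Minimax Rate

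The learner of Theorem 7 splits the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$.

**Stage 1: Fitting.** For each $S\subseteq[J]\times[M]$, consider the transports whose row $j$ is a mixture of the uniform law and the point masses $\delta_y$ with $(j,y)\in S$. Their mixture weights $x$ have $d=|S|+J$ coordinates and range over a product of simplices. Let $p_x$ be the associated head. On the first part of the sample, obtain $\hat p_S$ by maximizing

$$\sum_i\log p_x(Y_i\mid U_i)+\sum_{c=1}^d\log x_c.\tag{5}$$

**Stage 2: Aggregation.** Give $\hat p_S$ prior weight proportional to

$$\nu(S)=2^{-|S|-1}\binom{JM}{|S|}^{-1}.$$

With several pairs $(\phi_h,g_h)$, use the weights $\omega_h\nu(S)$. Form the Bayesian posterior mixture after $0,1,\dots,n_2$ examples of the second part, and output the average of these mixtures.

### 3.2 Learning in One Pass

The preceding learner takes exponential time. The next one uses $O(nJM)$ arithmetic operations once the weights $w_j(U_i)$ are available.

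Fix $\epsilon\in(0,\frac12]$, and put

$$m_\epsilon=\frac{n\epsilon^3}{J\log M},\qquad \eta=\frac{\epsilon^2}{m_\epsilon}.$$

Start from the transport $B$ with uniform rows. Before each example, form the head $\tilde p=(1-\epsilon)p_B+\epsilon/M$. On seeing $(u,y)$, update every row by

$$r_j=\frac{(1-\epsilon)w_j(u)B_{jy}}{\tilde p(y\mid u)},\qquad B_j\leftarrow(1-\eta r_j)B_j+\eta r_j\delta_y.\tag{6}$$

Output the average $\hat p$ of the $n$ heads $\tilde p$.

**Theorem 8 (One-Pass Bound).** *Suppose $m_\epsilon>1$. For all distributions and every transport $\Lambda$, with $D=F+T(p_\Lambda)$,*

$$\mathbb E\,\mathrm{err}_\tau(\hat p)\le\mathrm{err}_\tau(p_\Lambda)+5\epsilon+\log_+\!\Big(\frac M{m_\epsilon}\Big)\min\Big\{\frac{A+D+\epsilon}{\log m_\epsilon},\ \frac{D+\epsilon}{\log_+(m_\epsilon/K)}\Big\}.$$

The proof is in Appendix C.

## 4 Optimality Analysis

We now show that these guarantees cannot be improved as functions of the four terms in Eq. (1). Fix $n,K,M,R$ and budgets $e_0,a_0,f_0,t_0\ge0$. Let $\mathcal I$ consist of all choices of distributions, feature maps, source head and gate that satisfy

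$$\mathrm{err}_s\le e_0,\qquad\mathbf{FA}\le a_0,\qquad F\le f_0,\qquad T(p_\Lambda)\le t_0\ \text{ for some transport }\Lambda.$$

In this section and Appendix D, put $A=e_0+a_0$ and $D=f_0+t_0$. Define the minimax error and the minimax excess error by

$$\mathcal R=\inf_{\hat p}\sup_{\mathcal I}\mathbb E\,\mathrm{err}_\tau(\hat p),\qquad\mathcal E=\inf_{\hat p}\sup_{\mathcal I}\Big[\mathbb E\,\mathrm{err}_\tau(\hat p)-\inf_\Lambda\mathrm{err}_\tau(p_\Lambda)\Big].$$

The learner may output any head and may know everything except the conditionals $Q_u$.

**Theorem 9 (Minimax Optimality).**

*(i) For all $K,M\ge2$, $R\ge1$, $n\ge2RK$ and all budgets,*

$$10^{-4}\,\Psi(A,D)\le\mathcal E\le\Psi(A,D).$$

*(ii) Fix budgets with $D>0$. Suppose $m\to\infty$, $\log K/\log m\to\alpha>0$ and $\log M/\log m\to\beta>1$. Then*

$$\mathcal E\to\mathcal E_\infty:=(\beta-1)\min\Big\{A+D,\ \frac D{(1-\alpha)_+}\Big\},\qquad\mathcal R\to A+D+\mathcal E_\infty.$$

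*The one-pass learner with $\epsilon=1/\log m$ attains both limits.*

The proof is in Appendix D. Theorem 4 is part (ii) with $\alpha<1$. Three consequences follow.

**Distortion causes overfitting.** Take $e_0=a_0=t_0=0$ in part (ii). The source model is perfect, the features are aligned and the head is well specified. Every learner still has worst-case excess error at least $(\beta-1)f_0-o(1)$.

**Alignment and distortion have different prices.** Let $\alpha<1$. While $A<\alpha D/(1-\alpha)$, both $A$ and $D$ enter the limiting error with coefficient $\beta$. Beyond this threshold their coefficients are $1$ and $(\beta-\alpha)/(1-\alpha)$. Eq. (1) weights them equally.

**The size of the transport must enter the bound.** At $m=1$, part (i) gives $\mathcal E\ge10^{-4}\log M$ even when all four budgets vanish. Thus the four terms alone do not make unrestricted feature-dependent transports learnable.

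## 5 Related Works

### 5.1 Bounds for Transfer Across Tasks and Modalities

A. Tran et al. (2019) introduced conditional label entropy as a measure of transferability. Mehra et al. (2024) combined it with a Wasserstein term. The closest work is Tran et al. (2026a), whose definitions we use. None of these bounds describes the estimation error of the head.

Tran et al. (2026b, Theorem 2.7) give a finite-sample bound for a shared label set, with empirical Wasserstein and VC terms. Ye et al. (2026) give capacity bounds for hard-label reprogramming under the 0–1 loss, with a matching binary construction. These are high-probability results in different settings, and ours do not formally imply them. Neither relates the estimation rate to distortion.

### 5.2 Estimation under Logarithmic Loss

For one directly observed distribution, Han et al. (2015) showed that an entropy budget $H$ gives minimax $\ell_1$ risk asymptotic to $H/\log n$. Mourtada (2025) studies the relative-entropy rate $s\log(eM/s)/n$ for $s$-sparse distributions. These results anticipate the first constraint in Eq. (3) and the form of $\Psi$, and our lower bound uses the same idea of unseen labels. In our problem the rows are latent, the model may be misspecified, and sparsity must be deduced from a separate minimum-entropy coupling at each feature. The second constraint in Eq. (3) comes from these couplings.

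Several of our tools are borrowed.

- The latent-row reduction is an EM step (Dempster et al., 1977), used in the spirit of Cover and Ordentlich (1996).
- Stage 2 is the progressive mixture rule (Barron, 1987; Catoni, 2004), with a sparsity prior as in Rigollet and Tsybakov (2011).
- Lemma 12 combines leave-one-out analysis (Forster and Warmuth, 2002; Mourtada and Gaïffas, 2022) with log-barriers and leverage scores (Jézéquel et al., 2022). For related results on mixture weights, see Dalalyan and Sebbar (2017) and Compton et al. (2026).
- Eq. (6) and its potential argument adapt Soft-Bayes (Orseau et al., 2017).

## 6 Limitations and Future Works

Our guarantees hold in expectation and for finite label sets. The lower bounds are worst-case over source models and gates, and they do not address the cost of selecting $(\phi_h,g_h)$. We do not know whether a polynomial-time learner attains $O(\Psi)$ in every regime. The paper contains no experiments.

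## 7 Conclusion

Alignment and distortion determine how much of a label transport must be learned. This gives a finite-sample form of Eq. (1) with the optimal estimation rate and, for polynomially large label sets, the exact coefficients of all four terms.

# Supplementary Materials

## A Proof of Theorem 5

Let $\psi(x)=-x\log x$. For $\lambda>0$ and a probability vector $Q$, define

$$\psi_\lambda(x)=\begin{cases}x\log(e\lambda/x),&0\le x\le\lambda,\\ \lambda,&x>\lambda,\end{cases}\qquad G_\lambda(Q)=\sum_y\psi_\lambda(Q(y)).$$

We have $\psi_\lambda'(x)=\log_+(\lambda/x)$ and $(\psi-\psi_\lambda)'(x)=-1-\log\max(x,\lambda)$. Hence $\psi_\lambda$ and $\psi-\psi_\lambda$ are both concave. Both vanish at zero, so both are subadditive.

Also $0\le\psi_\lambda\le\lambda$, and for every $\sigma>0$,

$$\psi_\lambda(x)\ge\min(x,\sigma)\log(e\lambda/\sigma).\tag{7}$$

Indeed, monotonicity and concavity give $\psi_\lambda(x)\ge\min(x,\sigma)\psi_\lambda(\sigma)/\sigma$. The ratio $\psi_\lambda(\sigma)/\sigma$ equals $\log(e\lambda/\sigma)$ if $\sigma\le\lambda$. Otherwise it equals $\lambda/\sigma\ge\log(e\lambda/\sigma)$.

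**Lemma 10.** *For finite random variables $Y,Z$ and any random variable $W$:*

*(a) $G_\lambda(\mathrm{law}\,Y)\le G_\lambda(\mathrm{law}\,Z)+H(Y\mid Z)$. In particular, $G_\lambda(Q)\le\lambda+H(Q)$.*

*(b) $G_\lambda(\mathrm{law}\,Y)\le\mathbb E\,G_\lambda(\mathrm{law}(Y\mid W))+I(Y;W)$.*

*Proof.* Subadditivity of $\psi_\lambda$ gives $G_\lambda(\mathrm{law}\,Y)\le G_\lambda(\mathrm{law}(Y,Z))$. Subadditivity of $\psi-\psi_\lambda$ gives

$$H(Z)-G_\lambda(\mathrm{law}\,Z)\le H(Y,Z)-G_\lambda(\mathrm{law}(Y,Z)).$$

Together these prove (a), and a constant $Z$ gives the special case. Part (b) is Jensen's inequality for the concave functional $H-G_\lambda$. ∎

We may assume $T(p)<\infty$.

**1. The fitting term.** Fix $u$ with $\mathrm{KL}(Q_u\|p(\cdot\mid u))<\infty$, and write $p_y=p(y\mid u)$. Labels with $p_y=0$ have $Q_u(y)=0$ and can be dropped.

Consider the amount by which the tangent to $\psi_\lambda$ at $p_y$ exceeds $\psi_\lambda$ at $Q_u(y)$. Since $\psi-\psi_\lambda$ is concave, it is at most the corresponding amount for $\psi$. Sum over $y$ and use $\psi_\lambda(x)-x\psi_\lambda'(x)=\min(x,\lambda)$:

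$$\sum_yQ_u(y)\log_+\frac\lambda{p_y}+\sum_y\min(p_y,\lambda)-G_\lambda(Q_u)\le\mathrm{KL}(Q_u\|p(\cdot\mid u)).$$

The second sum is at least $\lambda$ because $\lambda\le1$. So the left side of Eq. (2) is at most $\mathbb E[G_\lambda(Q_U)-\lambda]+T(p)$.

**2. The distortion term.** By Lemma 10(a) and $\psi_\lambda\le\lambda$,

$$G_\lambda(Q_u)-\lambda\le G_\lambda(P_u)-\lambda+\mathbf{FLD}(u)\le\min\{H(P_u),(K-1)\lambda\}+\mathbf{FLD}(u).$$

**3. The alignment term.** Gibbs' inequality gives $H(P_u)\le\ell_s(u)$. Integrating the Lipschitz inequality over couplings of the two feature laws gives $\mathbb E\,\ell_s(U)\le\mathrm{err}_s+\mathbf{FA}=A$. Combining the three steps proves Eq. (2). ∎

Taking $\lambda=1$ and $p(\cdot\mid u)=Q_u$ also yields

$$H(Y\mid U)\le A+F.\tag{8}$$

## B Proof of Theorem 7

The second inequality in Eq. (4) is Theorem 5 at $\lambda=1$. We prove the first. Fix a transport $\Lambda$, which we may assume has $T:=T(p_\Lambda)<\infty$.

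**1. Passing to a latent row.** Given $(U,Y)$, draw $V\in[J]$ with

$$\Pr(V=j\mid U,Y)=\frac{w_j(U)\Lambda_{jY}}{p_\Lambda(Y\mid U)}.$$

Put $\pi_{jy}=\Pr(V=j,Y=y)$, $\mu_j=\sum_y\pi_{jy}$ and $\Lambda'_{jy}=\pi_{jy}/\mu_j$. If $\mu_j=0$, let row $\Lambda'_j$ be uniform.

**Lemma 11.** *(a) For every nonnegative matrix $\Gamma$,*

$$\mathrm{err}_\tau(p_\Gamma)\le\mathrm{err}_\tau(p_\Lambda)+\sum_{j,y}\pi_{jy}\log\frac{\Lambda'_{jy}}{\Gamma_{jy}}.$$

*(b) For all $\lambda_1,\dots,\lambda_J>0$, with $\bar\lambda=\sum_j\mu_j\lambda_j$,*

$$\sum_j\mu_jG_{\lambda_j}(\Lambda'_j)\le D+\min\{A+\bar\lambda,\ K\bar\lambda\}.$$

*Proof.* (a) We have $p_\Gamma(Y\mid U)/p_\Lambda(Y\mid U)\ge\mathbb E[\Gamma_{VY}/\Lambda_{VY}\mid U,Y]$. Jensen's inequality gives the claim with $\Lambda$ in place of $\Lambda'$ in the sum. By Gibbs' inequality, substituting $\Lambda'$ can only increase the sum.

(b) Given $U=u$, the law of $(V,Y)$ has likelihood ratio $Q_u(y)/p_\Lambda(y\mid u)$ with respect to the law $w_j(u)\Lambda_{jy}$. The chain rule for relative entropy therefore gives

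$$T\ge\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid V,U)\,\|\,\Lambda_V\big)\ge I(Y;U\mid V).\tag{9}$$

With Eq. (8), this yields $H(Y\mid V)\le H(Y\mid U)+T\le A+D$. The first bound now follows from $G_\lambda\le\lambda+H$.

For the second bound, apply Lemma 10(b) conditionally on $V=j$, with $W=U$. Averaging over $j$ and using Eq. (9),

$$\sum_j\mu_jG_{\lambda_j}(\Lambda'_j)\le\mathbb E\,G_{\lambda_V}(\mathrm{law}(Y\mid V,U))+T.$$

Fix $U=u$. Adjoin $Z\sim P_u$ by the coupling with $Y$ that attains $\mathbf{FLD}(u)$, independently of $V$ given $Y$. Lemma 10(a) gives

$$G_{\lambda_j}(\mathrm{law}(Y\mid V=j,U=u))\le K\lambda_j+H(Y\mid Z,V=j,U=u).$$

Conditioning reduces entropy, so the last term averages over $j$ to at most $\mathbf{FLD}(u)$. Integrating over $u$ completes the proof. ∎

**2. Bounding the effective support.** Let $\sigma=2/n$, so that $J\sigma=1/m$. Define

$$S=\{(j,y):\pi_{jy}\ge\sigma\},\qquad b=\sum_{(j,y)\notin S}\pi_{jy},\qquad b'=\sigma|S|,\qquad s=m(b+b').$$

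Then $s/m=\sum_{j,y}\min(\pi_{jy},\sigma)$, and hence $0<s\le\min(M,m)$.

For $a>0$, apply Lemma 11(b) with $\lambda_j=a/\mu_j$ on the rows with $\mu_j>0$. We have $\bar\lambda\le Ja$ and $\mu_j\psi_{a/\mu_j}(\Lambda'_{jy})=\psi_a(\pi_{jy})$. By Eq. (7),

$$\frac sm\log\frac{ea}\sigma\le\sum_{j,y}\psi_a(\pi_{jy})\le D+\min\{A+Ja,\ KJa\}.$$

The choice $a=s\sigma$ has $Ja=s/m$ and gives $s\log s\le m(A+D)$. The choice $a=s\sigma/K$ has $KJa=s/m$ and gives $s\log(s/K)\le mD$. Thus either $s<1$ or $s$ is feasible in Definition 6. In both cases $s\le s_*$.

**3. Approximating the transport.** Let $b_j=\sum_{y:(j,y)\notin S}\pi_{jy}$ and

$$\Gamma_{jy}=\Lambda'_{jy}\mathbf 1[(j,y)\in S]+\frac{b_j}{\mu_jM},$$

with a uniform row when $\mu_j=0$. This transport lies in the Stage 1 model for $S$. In Lemma 11(a), entries in $S$ contribute nonpositive terms. The other entries with $\pi_{jy}>0$ have $\Lambda'_{jy}/\Gamma_{jy}\le\sigma M/b_j$. By the log-sum inequality,

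$$\mathrm{err}_\tau(p_\Gamma)-\mathrm{err}_\tau(p_\Lambda)\le\sum_jb_j\log\frac{\sigma M}{b_j}\le b\log\frac M{mb}.\tag{10}$$

**4. Fitting one model.**

**Lemma 12.** *For every feasible $x$, the maximizer of Eq. (5) satisfies*

$$\mathbb E\,\mathrm{err}_\tau(\hat p_S)\le\mathrm{err}_\tau(p_x)+\frac{4d}{n_1+1}.$$

*Proof.* Take $N=n_1+1$ examples. Write $p_x(Y_k\mid U_k)=\langle a_k,x\rangle$, where $a_k$ is nonnegative and nonzero. Let $\bar x$ maximize Eq. (5) on all the examples, and let $x^{(i)}$ maximize it without example $i$. These maximizers are unique and have positive coordinates.

Fix $i$, and set

$$\rho_k=\frac{\langle a_k,x^{(i)}\rangle}{\langle a_k,\bar x\rangle},\qquad v_c=\frac{x^{(i)}_c}{\bar x_c}.$$

Each maximizer is stationary in the direction of the other, so

$$\sum_k(\rho_k-1)+\sum_c(v_c-1)=0,\qquad\sum_{k\ne i}(\rho_k^{-1}-1)+\sum_c(v_c^{-1}-1)=0.$$

Let $\chi(t)=t+t^{-1}-2=(t-1)^2/t$, which is convex and nonnegative for $t>0$. Adding the two equations gives

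$$\sum_{k\ne i}\chi(\rho_k)+\sum_c\chi(v_c)=1-\rho_i.$$

Since $\rho_i$ is a convex combination of the $v_c$, we have $\chi(\rho_i)\le\sum_c\chi(v_c)$. Hence $\sum_k\chi(\rho_k)\le1-\rho_i$. The term $k=i$ forces $\frac12\le\rho_i\le1$. Then every $\chi(\rho_k)\le\frac12$, so every $\rho_k\le2$. Consequently

$$\|\rho-\mathbf 1\|_2^2\le2(1-\rho_i).$$

Let $\Pi$ be the orthogonal projector onto the column space of the $N\times d$ matrix with rows $a_k/\langle a_k,\bar x\rangle$. It does not depend on $i$, and its trace is at most $d$. That matrix sends $x^{(i)}-\bar x$ to $\rho-\mathbf 1$. By Cauchy–Schwarz,

$$(1-\rho_i)^2\le\Pi_{ii}\|\rho-\mathbf 1\|_2^2,$$

and so $1-\rho_i\le2\Pi_{ii}$. As $-\log t\le(2\log2)(1-t)$ on $[\frac12,1]$, we obtain $-\log\rho_i\le3\Pi_{ii}$. Summing over $i$,

$$\sum_i\log\frac{\langle a_i,\bar x\rangle}{\langle a_i,x^{(i)}\rangle}\le3d.$$

Stationarity of $\bar x$ in the direction of $x$ also gives

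$$\sum_i\log\frac{\langle a_i,x\rangle}{\langle a_i,\bar x\rangle}\le\sum_i\Big(\frac{\langle a_i,x\rangle}{\langle a_i,\bar x\rangle}-1\Big)=\sum_c\Big(1-\frac{x_c}{\bar x_c}\Big)\le d.$$

Add the last two displays and take expectations. Each $-\log\langle a_i,x^{(i)}\rangle$ has mean $\mathbb E\,\mathrm{err}_\tau(\hat p_S)$, so dividing by $N$ proves the lemma. ∎

**5. Aggregating.** Condition on the first part of the sample. On $n_2+1$ further examples, the product of the successive posterior predictive probabilities equals the prior mixture of the likelihoods. Since $\sum_S\nu(S)\le1$, it is at least $\nu(S)$ times the likelihood of $\hat p_S$. Taking logarithms and expectations, and using convexity of $-\log$, gives

$$\mathbb E\,\mathrm{err}_\tau(\hat p)\le\mathbb E\,\mathrm{err}_\tau(\hat p_S)+\frac{\log(1/\nu(S))}{n_2+1}.$$

Both $1/(n_1+1)$ and $1/(n_2+1)$ are at most $\sigma$. Also $\log(1/\nu(S))\le\log2+|S|\log(2eJM/|S|)$. Combining these facts with Lemma 12 and Eq. (10),

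$$\begin{aligned}\mathbb E\,\mathrm{err}_\tau(\hat p)-\mathrm{err}_\tau(p_\Lambda)&\le b\log\frac M{mb}+b'\log\frac{2e^5M}{mb'}+\frac5m\\&\le\frac sm\log\frac{(1+2e^5)M}s+\frac5m\\&\le\frac sm\Big(6+\log\frac Ms\Big)+\frac5m.\end{aligned}$$

The middle step is the log-sum inequality. The last expression increases in $s$ on $(0,M]$, and $s_*\ge\max(s,1)$. It is therefore at most $\Psi(A,D)$.

With several pairs $(\phi_h,g_h)$, regard each fitted head as a function of the raw input and replace $\nu(S)$ by $\omega_h\nu(S)$. This adds at most $\sigma\log(1/\omega_h)$. ∎

## C Proof of Theorem 8

Keep $\pi,\mu,\Lambda'$ from Appendix B. Now put $\sigma=\eta/\epsilon=\epsilon/m_\epsilon$ and

$$\Gamma_{jy}=(1-\epsilon)\Lambda'_{jy}\mathbf 1[\Lambda'_{jy}\ge\sigma]+\frac\epsilon M.$$

Note that $\eta\le\epsilon\le\frac12$, and that the entries of $B$ stay positive.

**1. Comparing the learner with $p_\Gamma$.** The potential $\Phi=\sum_j\mathrm{KL}(\Lambda'_j\|B_j)$ is nonnegative and initially at most $J\log M$. At an example $(u,y)$, write

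$$X_j=\frac{(1-\epsilon)w_j(u)}{\tilde p(y\mid u)},\qquad x_0=\frac\epsilon{M\tilde p(y\mid u)}=1-\sum_jr_j,\qquad x=\frac{p_\Gamma(y\mid u)}{\tilde p(y\mid u)}.$$

Then $x=x_0+\sum_{j:\Lambda'_{jy}\ge\sigma}X_j\Lambda'_{jy}$.

Eq. (6) multiplies $B_{jy'}$ by $1-\eta r_j$ for $y'\ne y$. It multiplies $B_{jy}$ by $1-\eta r_j+\eta X_j\ge(1-\eta r_j)(1+\eta X_j)$. Using $\log(1-t)\ge-t-t^2$ on $[0,\frac12]$, the decrease of $\Phi$ is at least

$$-\eta-\eta^2+\eta x_0+\sum_j\Lambda'_{jy}\log(1+\eta X_j).$$

We have $\eta x_0\ge\sigma\log(1+\epsilon x_0)$. When $\Lambda'_{jy}\ge\sigma$, Bernoulli's inequality gives

$$\Lambda'_{jy}\log(1+\eta X_j)\ge\sigma\log(1+\epsilon X_j\Lambda'_{jy}).$$

Since $t\mapsto\log(1+t)$ is subadditive, the decrease is at least $-\eta-\eta^2+\sigma\log(1+\epsilon x)$. Concavity of the logarithm gives

$$\log(1+\epsilon x)\ge(1-\epsilon)\log\frac1{1-\epsilon}+\epsilon\log x\ge\epsilon(1-\epsilon+\log x).$$

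So the decrease is at least $\eta(\log x-\epsilon-\eta)$. Summing over the $n$ examples, the average of $\log x$ is at most $J\log M/(n\eta)+\epsilon+\eta\le3\epsilon$.

Each head $\tilde p$ is independent of the example on which it is evaluated. Taking expectations and using convexity of $-\log$,

$$\mathbb E\,\mathrm{err}_\tau(\hat p)\le\mathrm{err}_\tau(p_\Gamma)+3\epsilon.$$

**2. Comparing $p_\Gamma$ with $p_\Lambda$.** Let $b=\sum_{j,y}\pi_{jy}\mathbf 1[\Lambda'_{jy}<\sigma]$. Lemma 11(a) and $-\log(1-\epsilon)\le2\epsilon$ give

$$\mathrm{err}_\tau(p_\Gamma)\le\mathrm{err}_\tau(p_\Lambda)+2\epsilon+b\log_+(M/m_\epsilon).$$

For $\lambda>\sigma$, Eq. (7) and Lemma 11(b) with all $\lambda_j=\lambda$ yield

$$b\log(\lambda/\sigma)\le D+\min\{A+\lambda,\ K\lambda\}.$$

Take $\lambda=\epsilon$ and, if $m_\epsilon>K$, also $\lambda=\epsilon/K$. These give the two bounds on $b$ that the theorem requires. ∎

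## D Proof of Theorem 9

The upper bound in (i) follows from Theorem 7 and monotonicity of $\Psi$, because transports approaching $\inf_\Lambda\mathrm{err}_\tau(p_\Lambda)$ can be chosen with $T(p_\Lambda)\le t_0$. In (ii), the choice $\epsilon=1/\log m$ gives $m_\epsilon=m^{1-o(1)}$. Theorem 8 then yields $\limsup\mathcal E\le\mathcal E_\infty$. Together with $\mathrm{err}_\tau(p_\Lambda)\le A+D$, it also gives the upper bound on $\mathcal R$. It remains to prove the lower bounds.

**1. A family of instances.** Choose positive integers $k,l,q,N$ and a number $\gamma\in(0,\frac14]$ such that

$$k\le K/2,\qquad klq+\mathbf 1[k\ge2]\le M.$$

Write $s=kl$. Set $(a_k,b_k)=(0,1)$ if $k=1$, and $(a_k,b_k)=(\log(4k),\frac12)$ otherwise.

Name $klq$ of the target labels by the triples in $[k]\times[l]\times[q]$. Fix a default label $y_0$, distinct from these if $k\ge2$. Choose a set $C$ of at least $J/2$ rows $c=(r_c,z_c)$, all with $z_c>k$.

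The feature maps are identities. The features are a point $u_0$ and the pairs $(c,i)\in C\times\{0,\dots,N\}$. Set $p_s(\cdot\mid u)=P_u$ and

$$g(u_0)=\delta_1,\quad P_{u_0}=\delta_1,\qquad g(c,i)=\delta_{r_c},\quad P_{(c,i)}=b_k\delta_{z_c}+(1-b_k)\mathrm{Unif}[k].$$

The unknowns are two functions $\xi:C\times[k]\times[l]\to[q]$ and $\kappa:[N]\to[l]$. A target example is generated as follows.

- With probability $1-\gamma/b_k$, it is $(u_0,y_0)$.
- Otherwise $U=(c,i)$, with $c$ uniform on $C$. Independently, $i=0$ with probability $f_0/D$, and $i$ is uniform on $[N]$ with probability $t_0/D$. If $D=0$, read these two ratios as $1$ and $0$.
- At $(c,i)$, the label is $y_0$ with probability $1-b_k$. Otherwise it is $(z,v,\xi(c,z,v))$, where $z$ is uniform on $[k]$. Here $v$ is independent and uniform on $[l]$ if $i=0$, and $v=\kappa(i)$ if $i\ge1$.

Call an example *informative* if its label is generated as a triple. This event has probability $\gamma$ and can be read from $(U,Y)$.

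The source feature law is $(e_0/A)D_\tau^\phi+(a_0/A)\delta_{u_0}$, or $D_\tau^\phi$ if $A=0$.

**2. Checking the budgets.** We claim that every such instance lies in $\mathcal I$ provided that

$$\gamma a_k\le A,\qquad\gamma\log l\le D.\tag{11}$$

*Source error and alignment.* We have $\ell_s(u_0)=0$ and $\ell_s(c,i)=b_ka_k$. Thus $\mathbb E\,\ell_s(U)=\gamma a_k\le A$, which gives $\mathrm{err}_s\le e_0$. The loss $\ell_s$ is 1-Lipschitz for the metric $|\ell_s(u)-\ell_s(u')|+\zeta\mathbf 1[u\ne u']$. Moving a fraction $a_0/A$ of the target mass to $u_0$ and letting $\zeta\downarrow0$ gives $\mathbf{FA}\le a_0$. If $A=0$, both terms vanish.

*Distortion.* If $k\ge2$, couple source label $z_c$ to $y_0$, and each source label $z\le k$ to the triples with first coordinate $z$. If $k=1$, the coupling is unique. The conditional entropy is $b_k\log l$ at $(c,0)$ and zero at all other features. Hence $F\le(f_0/D)\gamma\log l\le f_0$.

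*Fitting.* Let each row $c\in C$ of $\Lambda$ be uniform on the $s$ labels $(z,v,\xi(c,z,v))$, and let every other row be $\delta_{y_0}$. Then $p_\Lambda(\cdot\mid u)=Q_u$, except at $(c,i)$ with $i\ge1$, where the relative entropy is $b_k\log l$. Therefore

$$T(p_\Lambda)=(t_0/D)\gamma\log l\le t_0,\qquad\mathrm{err}_\tau(p_\Lambda)=\gamma(a_k+\log l).$$

This proves the claim.

On these instances $\mathbb E[\mathbf{TF}]=T(p_\Lambda)$. Indeed, for $i\ge1$ the kernel $\Lambda_u^+$ is deterministic. Resampling $v$ uniformly in its output $(z,v,\xi(c,z,v))$ gives a feasible kernel of cost $b_k\log l$. So Theorem 9 is unchanged if the budget $t_0$ is imposed on $\mathbf{TF}$.

**3. The Bayes error.** Draw all values of $\xi$ and $\kappa$ independently and uniformly. Only the conditionals $Q_u$ depend on them. The average error of any learner is therefore at least $H(Y\mid U,\mathcal S)$, where $\mathcal S$ is the sample and $(U,Y)$ is a fresh example. We reveal $Y$ in three steps and apply the chain rule.

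First reveal whether the example is informative and, if so, its coordinate $z$. Given $U$, this is independent of $\mathcal S$. It contributes $\gamma a_k$.

Next reveal $v$. Given that the example is informative, with probability at least $1-n/N$ its index $i$ is zero or is absent from $\mathcal S$. In that case $v$ is conditionally uniform. This contributes at least $\gamma(1-n/N)\log l$.

Last reveal $\xi(c,z,v)$. It is conditionally uniform unless an informative example in $\mathcal S$ has the same $(c,z,v)$. A given training example shares a nonzero index with the fresh one with probability at most $1/N$. When it does not, their values of $v$ are independent. The probability of some match is thus at most

$$\frac nN+\frac{n\gamma}{|C|s}\le\frac nN+\frac{4m\gamma}s.$$

Adding the three contributions and letting $N\to\infty$ gives

$$\mathcal E\ge L:=\gamma\Big(1-\frac{4m\gamma}s\Big)\log q.\tag{12}$$

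**4. Proof of (i).** Put $l_0=\min\{s_*,e^{mD/s_*}\}$ and $k_0=s_*/l_0$. Both are at least one, and Eq. (3) gives

$$k_0\le K,\qquad\frac{s_*}m\log k_0\le A,\qquad\frac{s_*}m\log l_0\le D.$$

Choose

$$k=\max\{1,\lfloor k_0/3\rfloor\},\quad l=\max\{1,\lfloor l_0/3\rfloor\},\quad\gamma=\frac s{8m},\quad q=\Big\lfloor\frac{M-\mathbf 1[k\ge2]}s\Big\rfloor.$$

Then $s_*/36\le s\le s_*$, $k\le K/2$ and $\gamma\le\frac18$. Let $C$ contain all rows with $z_c>k$, so that $|C|\ge J/2$. Since $a_k\le3\log k$, Eq. (11) holds.

If $s=1$, then $q=M$. If $s\ge2$, then $s\le s_*/3$, and so $q\ge M/s-1\ge2M/s_*$. In both cases $q\ge\max(2,M/s_*)$, whence $11+\log(M/s_*)\le17\log q$. By Eq. (12),

$$\mathcal E\ge\frac s{16m}\log q\ge\frac{\Psi(A,D)}{16\cdot36\cdot17}\ge10^{-4}\,\Psi(A,D).$$

**5. Proof of (ii).** Let $x=\min\{\alpha,A/(A+D)\}<1$, so that

$$\frac D{1-x}=\min\Big\{A+D,\ \frac D{(1-\alpha)_+}\Big\}.$$

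Fix $\zeta\in(0,1)$. For large $m$, choose

$$k=\min\{\lfloor K/4\rfloor,\lfloor m^x\rfloor\},\quad l=\lceil m/k\rceil,\quad q=\Big\lfloor\frac{M-1}s\Big\rfloor,\quad\gamma=\frac{(1-\zeta)D}{(1-x)\log m}.$$

Let $C$ contain the rows with $k<z_c\le K-\lfloor K/4\rfloor$. There are at least $J/2$ of them. We have $m\le s\le2m$ and

$$k=m^{x+o(1)},\qquad l=m^{1-x+o(1)},\qquad q=m^{\beta-1+o(1)}.$$

Hence $\gamma\log l\to(1-\zeta)D$ and $\gamma a_k\to(1-\zeta)xD/(1-x)\le(1-\zeta)A$. If $A=0$, then $k=1$ and $a_k=0$. So Eq. (11) holds for all large $m$. Since $m\gamma/s\to0$, we get $L\to(1-\zeta)\mathcal E_\infty$. Letting $\zeta\downarrow0$ proves the lower bound on $\mathcal E$.

For $\mathcal R$, we spend the unused part of $A$. Let $k'=\min\{\lfloor K/4\rfloor,M\}$, which tends to infinity. Add a feature $u_1$ with gate $\delta_1$. Move target mass $(A-\gamma a_k)/\log k'=o(1)$ from $u_0$ to $u_1$, and define the source law by the same mixture as before. Let $P_{u_1}$ be uniform on the last $k'$ source labels, and let $Q_{u_1}$ be uniform on $k'$ fixed target labels. The corresponding rows of $\Lambda$ were unused, so we let them implement a bijection between these two sets.

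This leaves $F$ and $T(p_\Lambda)$ unchanged and raises $\mathbb E\,\ell_s(U)$ to exactly $A$. The instances thus remain in $\mathcal I$. It also adds $A-\gamma a_k$ to the entropy bound of Step 3. Therefore

$$\mathcal R\ge A+\gamma\log l+L\ \longrightarrow\ A+(1-\zeta)(D+\mathcal E_\infty).$$

Letting $\zeta\downarrow0$ completes the proof. ∎
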